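# The optimal motif Cheeger inequality for motifs of every size

Claude

*Autonomous unpublished manuscript*

**Clustering a network by a motif means finding a set of nodes that splits few copies of a chosen small subgraph. For three-node motifs, a spectral method comes within a quadratic factor of the best cluster, and hypergraph methods reach larger motifs up to unspecified constants. Here we determine how well an efficient method can do. For every motif size we give an explicit curve, an error function scaled by a Gaussian width, and a polynomial-time algorithm whose motif conductance follows this curve as a function of the optimal normalized cut. Under the Small-Set Expansion Hypothesis, no polynomial-time algorithm improves on the curve beyond lower-order terms. This gives the sharp leading constant for each motif size and, for large motifs, the entire approximation curve.**

Many networks are organized around small recurring subgraphs, called motifs. Benson, Gleich and Leskovec [1] score a set of nodes $S$ by its motif conductance
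$$\phi_M(S)=\mathrm{cut}_M(S,\bar S)\,/\min(\mathrm{vol}_M(S),\mathrm{vol}_M(\bar S)).$$
The cut counts the instances of the motif $M$ whose anchor nodes are split by $S$, and the volume counts anchor occurrences in a set. Let $\phi^*$ be the minimum motif conductance. Their main theorem, the motif Cheeger inequality, concerns motifs with three anchors. It says that a sweep over the second eigenvector of the normalized motif Laplacian finds a set with $\phi_M(S)\le4\sqrt{\phi^*}$, and that the eigenvalue satisfies $\phi^*\ge\lambda_2/2$.

Here we prove an asymptotically optimal form of this theorem for any number $r\ge2$ of anchors. The quantity that $\lambda_2$ relaxes is the normalized cut,
$$\nu_M(S)=\frac{\mathrm{cut}_M(S,\bar S)}{\mathrm{vol}_M(S)}+\frac{\mathrm{cut}_M(S,\bar S)}{\mathrm{vol}_M(\bar S)} .$$
It lies between $\phi_M(S)$ and $2\phi_M(S)$, and is close to $\phi_M(S)$ for small clusters. We write $\nu^*$ for its minimum. Our guarantee is expressed through the curve
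$$\Psi_r(x)=\frac2r\,\mathrm{erf}\!\left(\omega_r\sqrt{rx/8}\right),$$
where $\omega_r$ is a Gaussian width defined in Section S1.2. The algorithm computes a number $\Lambda\le\nu^*\le2\phi^*$ and a set $S$ with
$$\phi_M(S)\le\Psi_r(\Lambda)+\tfrac43\sqrt{\Lambda\Psi_r(\Lambda)}+5\Lambda \tag{1}$$
(Theorem 7). It has three steps.

- Step 1: Embed the nodes by a semidefinite program in which each motif instance pays for a mixture of splits of its anchors.
- Step 2: Sweep over the nodes in order of length, and in order of inner product with each node.
- Step 3: Lengthen the short vectors, cut with random hyperplanes, and return the best set seen.

In the other direction, suppose that the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Take any simple 2-connected motif, such as a directed triangle, the bi-fan or a clique, and any $0<x\le1/(2r)$. Then no polynomial-time algorithm achieves $\phi_M(S)\le\Psi_r(x)-x/6$ on all unweighted networks with $\nu^*\le x$ (Theorem 13).

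The two bounds meet in two regimes (Corollary 14). For a fixed motif and $x\to0$, the best achievable conductance is $(C_r+o(1))\sqrt x$, where $C_r=\omega_r\sqrt{2/(\pi r)}$. For example, $C_3=\sqrt2/\pi$ and $C_4\approx0.474$. As $r\to\infty$, the best achievable conductance is
$$(1+o(1))\,\frac2r\,\mathrm{erf}\!\left(\tfrac12\sqrt{x\,r\ln r}\right),\qquad\text{uniformly in }x>0 .$$
This describes the whole transition from the square-root regime to the regime where nothing beats an arbitrary balanced cut.

Earlier guarantees are weaker or less precise. For three anchors, the classical Cheeger inequality gives $\sqrt{2\lambda_2}\le\sqrt{2\nu^*}$ [1–3], and (1) divides the leading constant by $\pi$. For larger motifs, a recent analysis of the linear Laplacian gives $\sqrt{2r\phi^*}$ [4]. Semidefinite methods achieve the right order, $\sqrt{\phi^*\log r/r}$ for uniform hypergraphs, but the upper and lower bounds differ by unspecified constants [5–7]. The $O(\sqrt{\log n})$-approximations [8, 9] depend on the size of the network and are incomparable.

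There are three limitations. The lower bound is conditional. The algorithm is much slower than an eigenvector computation. Finally, the curve is sharp as a function of $\nu^*$; if only $\phi^*$ is specified, our bounds still differ by a factor below $1.19$ in the two regimes above.

## S1 Derivation and analysis of the semidefinite motif clustering method

We first fix notation and define the curve and the relaxation. We then state the algorithm and prove (1).

### S1.1 Review of motif conductance

As in [1], an instance of $M$ is an induced copy of the motif together with its $r$ anchor nodes. The motif is *simple* if all its nodes are anchors. We identify each of the $m$ instances with its anchor set $e$, keeping multiplicities, and discard nodes that anchor no instance. In Section S1 we assume that the hypergraph of anchor sets is connected, since otherwise a component has conductance zero.

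Let $c(S)$ be the fraction of instances cut by $S$, and let $\mu(S)=\mathrm{vol}_M(S)/(rm)$. Then
$$\phi_M(S)=\frac{c(S)}{r\min(\mu(S),1-\mu(S))},\qquad \nu_M(S)=\frac{c(S)}{r\,\mu(S)(1-\mu(S))}.$$
We write $\mathbb E_e$ for the average over instances and $\mathbb E_i$ for the average over nodes under $\mu$. A uniform anchor of a uniform instance has law $\mu$. In particular, each node has mass at most $1/r$.

Throughout, $\Phi$ is the standard normal distribution function and $x_+=\max(x,0)$. A set *separates* two elements if it contains exactly one of them.

### S1.2 Definition of the motif width and the approximation curve

A *split* of a finite set is a nonempty proper subset. Let $p$ be a probability distribution on the splits $I$ of $\{1,\dots,r\}$. Put $\chi_I(a)=1$ for $a\in I$ and $\chi_I(a)=-1$ otherwise. With independent standard normals $g_I$, define
$$\xi_a=\sum_I\sqrt{p_I}\,\chi_I(a)\,g_I,\qquad \omega(p)=\mathbb E\max_a\xi_a,\qquad \omega_r=\max_p\omega(p). \tag{S1}$$
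Each $\xi_a$ has variance one, and $\mathbb E(\xi_a-\xi_b)^2=4p_{ab}$, where $p_{ab}$ is the probability that $I$ separates $a$ and $b$. By symmetry, $2\omega(p)$ is the expected range $\mathbb E[\max\xi-\min\xi]$. The expected range of a centered Gaussian vector depends only on the variances of its differences.

The following lemma evaluates the width. Let $\zeta_r$ be the expected maximum of $r$ independent standard normals.

**Lemma 1.** *We have $\omega_2=\sqrt{2/\pi}$ and $\omega_3=\sqrt{3/\pi}$. For every $r$, $\omega_r\ge\omega_2$ and*
$$\zeta_r\sqrt{\frac{4\lfloor r^2/4\rfloor}{r(r-1)}}\le\omega_r\le\sqrt{2\ln r}.$$
*In particular, $\omega_r\sim\sqrt{2\ln r}$.*

*Proof.* A point mass $p$ gives $\max\xi=|\xi_1|$, and so does every $p$ when $r=2$. The range of three numbers is half the sum of their pairwise distances. Hence for $r=3$ we have $2\omega(p)=\sqrt{2/\pi}\sum_{a<b}\sqrt{p_{ab}}$ with $\sum_{a<b}p_{ab}=2$. The maximum is at $p_{ab}=2/3$.

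For the general lower bound, take $p$ uniform on the sets of size $\lfloor r/2\rfloor$. All $p_{ab}$ then equal $2\lfloor r^2/4\rfloor/(r(r-1))$, so $\xi$ has the same differences in law as independent normals of variance $2p_{ab}$. The upper bound and the estimate $\zeta_r\sim\sqrt{2\ln r}$ are standard. ∎

Mulgund [10, Corollary 2.7] proved the simplex mean width conjecture: $r$ centered jointly Gaussian variables of variance one have expected maximum at most $\zeta_r\sqrt{r/(r-1)}$. Thus $\omega_r$ equals this value for even $r$, and is within a factor $1-O(r^{-2})$ of it for odd $r$. We use his theorem only to evaluate constants such as $C_4$.

Next, for $x\ge0$ let
$$\theta(x)=\mathrm{erf}(x/\sqrt8)=2\Phi(x/2)-1 ,$$
the largest standard normal measure of an interval of length $x$. This function is increasing and concave, with $\theta(0)=0$. It satisfies $\theta'(x)\le1/\sqrt{2\pi}$ and $x\theta'(x)\le2\Phi'(1)<1/2$. In this notation,
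$$\Psi_r(x)=\tfrac2r\,\theta(\omega_r\sqrt{rx})\le C_r\sqrt x .$$

### S1.3 Definition of the relaxation

The relaxation has a vector $v_i$ for each node and a number $y_{e,I}\ge0$ for each instance $e$ and each split $I$ of $e$. Write $d_{ij}=\|v_i-v_j\|^2$ and $\ell_e=\sum_Iy_{e,I}$. The program is
$$\begin{aligned}\Lambda=\min\ &\tfrac1r\,\mathbb E_e\ell_e\\ \text{subject to }\ &\mathbb E_iv_i=0,\quad\mathbb E_i\|v_i\|^2=1,\\ &d_{ij}\le d_{ik}+d_{kj}&&\text{for all nodes }i,j,k,\\ &d_{ij}=\textstyle\sum_{I\text{ separating }i,j}y_{e,I}&&\text{for all }e\text{ and }i,j\in e.\end{aligned} \tag{S2}$$
Its value takes over the role of the eigenvalue.

**Lemma 2.** *We have $\Lambda\le\nu^*$. If $r\le3$, then also $\Lambda\ge\lambda_2$.*

*Proof.* Given a set $T$ with $\mu(T)=z\in(0,1)$, take $v_i=(\mathbf 1_T(i)-z)/\sqrt{z(1-z)}$. Put $y_{e,e\cap T}=1/(z(1-z))$ for each cut instance, and set all other $y$ to zero. This solution is feasible and has value $\nu_M(T)$.

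For the second claim, recall that the motif adjacency matrix gives each instance a clique of unit weights on its anchors. Summing the Rayleigh inequality over the coordinates of a feasible solution gives
$$\lambda_2\,r(r-1)\le\mathbb E_e\sum_{\{i,j\}\subseteq e}d_{ij}=\mathbb E_e\sum_Iy_{e,I}|I|(r-|I|).$$
When $r\le3$, every split has $|I|(r-|I|)=r-1$. ∎

The analysis uses the last constraint of (S2) only through three consequences. Below, $g$ denotes a standard Gaussian vector.

**Lemma 3.** *For every instance $e$:*

1. *$d_{ij}\le\ell_e$ for $i,j\in e$;*
2. *$\sum_{\{i,j\}\subseteq e}\alpha_i\alpha_jd_{ij}\le\ell_e/4$ for every probability vector $\alpha$ on $e$;*
3. *the expected range of $(\langle g,v_i\rangle)_{i\in e}$ is at most $\omega_r\sqrt{\ell_e}$.*

*Proof.* The first claim is immediate. The sum in the second equals $\sum_Iy_{e,I}\,\alpha(I)(1-\alpha(I))$. For the third, assume $\ell_e>0$ and take $p_I=y_{e,I}/\ell_e$ in (S1). The vectors $(\langle g,v_i\rangle)_{i\in e}$ and $\frac12\sqrt{\ell_e}\,\xi$ have differences of equal variance, so the expected range is $\omega(p)\sqrt{\ell_e}$. ∎

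### S1.4 Algorithm for finding a single cluster

To *sweep* a function on the nodes is to sort the nodes by it and record every nontrivial prefix.

> **Algorithm 1.** Input: a network and a motif $M$.
>
> 1. List the instances of $M$ and solve (S2).
> 2. Sweep $i\mapsto\|v_i\|^2$. For each node $k$, sweep $i\mapsto\langle v_k,v_i\rangle$.
> 3. Set $s_i=(1-\|v_i\|^2)_+$ and append it as a new coordinate: $u_i=(v_i,s_i)$.
> 4. For $60m$ independent standard Gaussian vectors $g$, record $S_g=\{i:\langle g,u_i\rangle>0\}$.
> 5. Return the nontrivial recorded set of least motif conductance.

For a fixed motif, this takes polynomial time. As is customary, we treat (S2) as solved exactly. The rounding analysis applies to any feasible solution, with $\Lambda$ replaced by its value.

### S1.5 Motif Cheeger inequality for motifs with any number of nodes

Let $L=\mathbb E_e\ell_e=r\Lambda$. The proof rests on a dichotomy. Either a sweep in line 2 finds a good cluster, or the vectors are nearly orthonormal on average. In the second case a random hyperplane nearly bisects the volume, and its cut can be bounded with no loss in the leading term.

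The first lemma gives the dichotomy.

**Lemma 4.** *Let $H>0$ and $\kappa=L/H$. Suppose that every set $S$ recorded in line 2 has $r\phi_M(S)\ge H$. Then*
$$\mathbb E_is_i\le\kappa\qquad\text{and}\qquad\mathbb E_i\langle v_k,v_i\rangle_+\le\kappa\ \text{ for every node }k. \tag{S3}$$

*Proof.* We have
$$\|v_i\|^2=\mathbb E_jd_{ij}-1,\qquad 2\langle v_k,v_i\rangle=\|v_k\|^2+\|v_i\|^2-d_{ki}.$$
By the triangle inequalities, each swept function $f$ therefore satisfies $|f(i)-f(j)|\le d_{ij}$. Its range on an instance $e$ is at most $\ell_e$. Hence
$$L\ge\int c(\{f\le t\})\,dt\ge H\int\min\big(\mu\{f\le t\},\mu\{f>t\}\big)\,dt=H\,\mathbb E_i|f(i)-\mathrm{med}\,f|.$$
The last expectation is at least $\frac12\mathbb E|f-\mathbb Ef|$, which equals both $\mathbb E(f-\mathbb Ef)_+$ and $\mathbb E(\mathbb Ef-f)_+$. The first swept function has mean one, and the others have mean zero. ∎

The next lemma bounds the chance that a hyperplane splits a group of vectors.

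**Lemma 5.** *Let the convex hull of $u_1,\dots,u_r$ be at distance $\sigma>0$ from the origin, and let $W$ be the expected range of the numbers $\langle g,u_i\rangle$. The probability that some but not all of these numbers are positive is at most $\theta(W/\sigma)$.*

*Proof.* Let $z$ be the point of the hull nearest the origin. Then $u_i=b_iz+w_i$ with $b_i\ge1$ and $w_i\perp z$. The origin is in the convex hull of the $w_i$, so
$$h_-:=\min_i\langle g,w_i\rangle\le0\le\max_i\langle g,w_i\rangle=:h_+ .$$
If $\langle g,u_j\rangle\le0<\langle g,u_i\rangle$, then
$$h_-\le\langle g,w_j\rangle/b_j\le-\langle g,z\rangle<\langle g,w_i\rangle/b_i\le h_+ .$$
The variable $\langle g,z\rangle$ has variance $\sigma^2$ and is independent of $(h_-,h_+)$. The probability is thus at most
$$\mathbb E\,\theta\big((h_+-h_-)/\sigma\big)\le\theta\big(\mathbb E[h_+-h_-]/\sigma\big).$$
Finally, the range of the $\langle g,u_i\rangle$ is convex in $g$. Averaging over the component of $g$ along $z$ gives $\mathbb E[h_+-h_-]\le W$. ∎

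We apply this to the vectors of line 3. Their extra coordinate keeps them away from the origin at a cost only linear in $L$.

**Lemma 6.** *If (S3) holds, then*
$$\mathbb E\,c(S_g)\le(1+\kappa/2)\,\theta(\omega_r\sqrt L)+L,\qquad \mathbb E\,(2\mu(S_g)-1)^2\le\tfrac43(\kappa+\kappa^2).$$

*Proof.* Fix an instance $e$. Write $\ell=\ell_e$, and let $s_e\in[0,1]$ be the average of $s_i$ over $e$. We claim that
$$\Pr[S_g\text{ cuts }e]\le\theta\big(\omega_r\sqrt{\ell(1+s_e)}\big)+\ell. \tag{S4}$$
We may assume $\ell\le1$. By the proof of Lemma 4, the $s_i$ vary by at most $\ell$ on $e$. For a probability vector $\alpha$ on $e$, put $s=\sum\alpha_is_i$, so that $s\le s_e+\ell$. Then
$$\begin{aligned}\Big\|\sum\alpha_iu_i\Big\|^2&=\sum\alpha_i\|v_i\|^2-\sum_{i<j}\alpha_i\alpha_jd_{ij}+s^2\\&\ge1-s+s^2-\ell/4\\&\ge(1-s+s^2)(1-\ell/3)\\&\ge\frac1{(1+s)(1+\ell)}\ \ge\ \frac1{(1+s_e)(1+\ell)^2}.\end{aligned}$$
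The first inequality uses Lemma 3 and $\|v_i\|^2\ge1-s_i$. The second uses $1-s+s^2\ge3/4$. The third uses $(1-s+s^2)(1+s)\ge1$ and $(1-\ell/3)(1+\ell)\ge1$.

So Lemma 5 applies with $1/\sigma\le(1+\ell)\sqrt{1+s_e}$. By Lemma 3, $W\le\omega_r\sqrt\ell+\sqrt{2/\pi}\,\ell$, where the second term accounts for the extra coordinate. Concavity and the two bounds on $\theta'$ give
$$\theta(W/\sigma)\le\theta\big(W\sqrt{1+s_e}\big)+\frac\ell2\le\theta\big(\omega_r\sqrt{\ell(1+s_e)}\big)+\frac{\sqrt2}\pi\ell+\frac\ell2 .$$
This proves (S4).

Since $\mathbb E_es_e=\mathbb E_is_i\le\kappa$, Cauchy–Schwarz gives $\mathbb E_e\sqrt{\ell_e(1+s_e)}\le(1+\kappa/2)\sqrt L$. Averaging (S4) and using concavity yields the first bound.

For the second, note that $\|u_i\|^2\ge1-s_i+s_i^2\ge3/4$. Let $\rho_{ij}$ be the cosine of the angle between $u_i$ and $u_j$. The signs of $\langle g,u_i\rangle$ and $\langle g,u_j\rangle$ have correlation $\frac2\pi\arcsin\rho_{ij}\le(\rho_{ij})_+$. Therefore
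$$\mathbb E\,(2\mu(S_g)-1)^2\le\tfrac43\,\mathbb E_i\mathbb E_j\big[\langle v_i,v_j\rangle_++s_is_j\big]\le\tfrac43(\kappa+\kappa^2).\qquad∎$$

These lemmas combine into the main result.

**Theorem 7 (Motif Cheeger inequality for any number of anchors).** *Let $M$ have $r\ge2$ anchors, and let $S$ be the output of Algorithm 1. Then:*

1. *with probability at least $0.99$, $\ \phi_M(S)\le\Psi_r(\Lambda)+\frac43\sqrt{\Lambda\Psi_r(\Lambda)}+5\Lambda$;*
2. *$\phi^*\ge\nu^*/2\ge\Lambda/2$;*
3. *$\phi_M(S)\le2/(r-1)$.*

*Proof.* Part 2 follows from Lemma 2. Each node has mass at most $1/r$, so every sweep contains a prefix whose mass is within $1/(2r)$ of $1/2$. This gives part 3.

For part 1, put
$$F=2\theta(\omega_r\sqrt L),\qquad H=F+\tfrac43\sqrt{FL}+5L .$$
We need a recorded set with $r\phi_M\le H$. Suppose that line 2 records none. Then $H<2r/(r-1)\le4$, and (S3) holds with $\kappa=L/H$. Consider
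$$Y=H\big(1-|2\mu(S_g)-1|\big)-2c(S_g).$$
If $Y>0$, then $S_g$ is nontrivial and $r\phi_M(S_g)<H$. By Lemma 6,
$$\mathbb EY\ge H-\sqrt{\tfrac43L(H+L)}-F-\frac{FL}{2H}-2L .$$
Since $H\ge F+5L\ge4\sqrt{FL}$, we have $FL/(2H)\le\frac18\sqrt{FL}$. Also,
$$\tfrac43L(H+L)=\tfrac43FL+\tfrac{16}9L\sqrt{FL}+8L^2\le\big(\tfrac76\sqrt{FL}+\tfrac{17}6L\big)^2 .$$
Together these give $\mathbb EY\ge L/6$. As $Y\le4$, it follows that $\Pr[Y>0]\ge L/24$.

By connectivity and the triangle inequalities, $d_{ij}\le\sum_e\ell_e=mL$ for all $i,j$. Since $\mathbb E_i\mathbb E_jd_{ij}=2$, we get $L\ge2/m$. All $60m$ trials therefore fail with probability at most $e^{-5}<0.01$. ∎

For three anchors, Theorem 7 strengthens both halves of the theorem in [1]. The certificate $\Lambda/2$ is at least $\lambda_2/2$. The bound in part 1 is at most
$$\tfrac2\pi\sqrt{\phi^*}+\tfrac8{3\sqrt\pi}(\phi^*)^{3/4}+10\phi^* .$$
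This is below $3.9\sqrt{\phi^*}$ whenever $4\sqrt{\phi^*}\le1$, and its leading constant is $2/\pi$ in place of $4$. For four anchors, where [1] controls only a penalized objective, we obtain $(0.671+o(1))\sqrt{\phi^*}$ for the motif conductance itself.

### S1.6 Extension of the method to very large motifs

Program (S2) has about $2^r$ variables per instance. To avoid this, treat $\ell_e$ as a variable, add a vector $z_e$, and replace the last constraint by $\|v_i-z_e\|^2\le\ell_e/4$ for $i\in e$. This is still a relaxation, since for a cut instance we can place $z_e$ at the midpoint.

Lemma 3 then holds with $\sqrt{2\ln r}$ in place of $\omega_r$. Its three parts are the usual bounds on the diameter, variance and Gaussian width of $r$ points in a ball. So Theorem 7 holds with this substitution, in time polynomial in $r$ and $m$ once the instances are listed.

## S2 Computational hardness of improving the inequality

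We now show that $\Psi_r$ is the right curve. We build a distribution on $r$-tuples in which all cuts behave like Gaussian ones, unless a given graph has a small non-expanding set. We then realize the tuples as motif instances.

In this section $M$ is a simple motif on $r$ nodes whose underlying undirected graph is 2-connected or a single edge. We call such a motif *admissible*.

### S2.1 Review of the Small-Set Expansion Hypothesis

An instance of $\mathrm{SSE}(\eta,\delta)$ is a regular undirected graph on a vertex set $V_0$, with random walk matrix $K$. The expansion of $Q\subseteq V_0$ is the probability that one step from a uniform vertex of $Q$ leaves $Q$. The task is to distinguish two cases.

- **Yes:** some set of $\delta|V_0|$ vertices has expansion at most $\eta$.
- **No:** every set of $\delta|V_0|$ vertices has expansion at least $1-\eta$.

The hypothesis of Raghavendra and Steurer [11] states that for every $\eta>0$ there is $\delta>0$ for which this task is NP-hard.

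We may assume that $V_0$ is large. We may also assume $\delta\le\eta$, since otherwise a random set shows that no large graph is a No instance. Expectations of functions on $V_0$ are taken under the uniform measure.

### S2.2 Gaussian estimates

Fix a rational distribution $p$ that is positive on all splits, and a rational $\epsilon\in(0,1/4]$. With $\xi$ as in (S1) and an independent standard normal $g_0$, let
$$Z_a=\sqrt{1-\epsilon/2}\;g_0+\sqrt{\epsilon/2}\;\xi_a .$$
The covariance matrix of $Z$ has entries $\Sigma_{ab}=1-\epsilon p_{ab}\in[0,1]$. It is positive definite, because the all-ones vector and the vectors $\chi_{\{a\}}$ span $\mathbb R^r$. Define
$$J(x_1,\dots,x_r)=\Pr[\Phi(Z_a)\le x_a\text{ for all }a].$$
This function is smooth on $(0,1)^r$ and 1-Lipschitz in each coordinate. Slepian's inequality [12] says that Gaussian orthant probabilities increase with the correlations, so $J(x)\ge\prod_ax_a$.

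The Hessian inequality in the next lemma is due to Neeman [13]. We include the short proof. Subscripts on $J$ denote partial derivatives.

**Lemma 8.** *For all $x\in(0,1)^r$ and $k\in\mathbb R^r$, we have $\sum_{a,b}\Sigma_{ab}J_{ab}(x)k_ak_b\le0$. Moreover, $z\mapsto J(z,\dots,z)$ is convex.*

*Proof.* Put $t_a=\Phi^{-1}(x_a)$. Conditioning on $Z_a$ gives
$$J_a(x)=D_a\big((t_b-\Sigma_{ab}t_a)_{b\ne a}\big), \tag{S5}$$
where $D_a$ is the joint distribution function of $(Z_b-\Sigma_{ab}Z_a)_{b\ne a}$. For $a\ne b$, the numbers $w_{ab}=\Phi'(t_a)\Phi'(t_b)J_{ab}$ are thus symmetric and nonnegative. Differentiating (S5) in $x_a$ gives $\Phi'(t_a)^2J_{aa}=-\sum_{b\ne a}\Sigma_{ab}w_{ab}$. The quadratic form therefore equals
$$-\sum_{a<b}\Sigma_{ab}w_{ab}\left(\frac{k_a}{\Phi'(t_a)}-\frac{k_b}{\Phi'(t_b)}\right)^2\le0 .$$
On the diagonal, the arguments of $D_a$ are $(1-\Sigma_{ab})\Phi^{-1}(z)$. These are nondecreasing in $z$, which proves convexity. ∎

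For $z=\Phi(s)$, the probability that the threshold $s$ splits $Z$ is
$$\Gamma(z)=1-J(z,\dots,z)-J(1-z,\dots,1-z)=\Pr[\min Z\le s<\max Z].$$
Let $\beta=\Gamma(1/2)$. The next lemma shows that the balanced threshold has the least normalized cut, and relates its value to the curve.

**Lemma 9.** *We have $\Gamma(z)\ge4\beta z(1-z)$ for all $z\in[0,1]$, and $\beta\ge\theta(\omega(p)\sqrt{2\epsilon})-\epsilon/7$.*

*Proof.* Let $\mathcal E$ be the event that the threshold $0$ splits $Z$. Up to a null set, it is invariant under negating all the Gaussians. The event for the threshold $s$ is its translate by $s'=s/\sqrt{1-\epsilon/2}$ in the coordinate $g_0$. Hence
$$\Gamma(\Phi(s))=e^{-s'^2/2}\,\mathbb E[\mathbf 1_{\mathcal E}\cosh(s'g_0)]\ge e^{-4s^2/7}\beta. \tag{S6}$$
The quantity $4\Phi(s)\Phi(-s)$ is the probability that a standard planar Gaussian lies outside the square $[-|s|,|s|]^2$. In polar coordinates,
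$$4\Phi(s)\Phi(-s)=\frac4\pi\int_0^{\pi/4}e^{-s^2/(2\cos^2y)}\,dy .$$
So $4e^{4s^2/7}\Phi(s)\Phi(-s)$ is a convex function of $s^2$. It equals $1$ at $s=0$, and at $|s|=2$ it is at most $4e^{16/7}\Phi(-2)<0.9$. With (S6), this proves the first claim for $|s|\le2$.

By Lemma 8, $\Gamma$ is concave, and $\Gamma(0)=0$. For $z\le z_0=\Phi(-2)$, (S6) therefore gives
$$\Gamma(z)\ge z\,\Gamma(z_0)/z_0\ge z\,e^{-16/7}\beta/z_0\ge4\beta z .$$
The case $z\ge1-z_0$ is symmetric.

For the second claim, let $b=\sqrt{\epsilon/(2-\epsilon)}$. Then
$$\beta=2\Pr[\max Z>0]-1=2\,\mathbb E\,\Phi(b\max\xi)-1 .$$
The variable $\max\xi$ has mean $\omega(p)$, and it has variance at most one by the Gaussian Poincaré inequality. Since $|\Phi''|\le1/4$, Taylor's theorem gives $\beta\ge\theta(2b\,\omega(p))-b^2/4$. Finally, $\epsilon/2\le b^2\le4\epsilon/7$. ∎

### S2.3 Definition and analysis of the reduction

Fix $t>0$ and $B\ge1$, and put $R=\lceil t/\delta\rceil$ and $R'=\lceil1/(B\delta)\rceil$. We sample an $r$-tuple $(A^1,\dots,A^r)$ of multisets of vertices as follows.

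1. For each $j\le R$ independently, draw independent uniform $u,u'\in V_0$ and form a column $(X^1_j,\dots,X^r_j)$. With probability $1-\epsilon$ the column is *unsplit*, and all its entries equal $u$. Otherwise draw $I\sim p$, and put $u'$ in the positions in $I$ and $u$ in the others.
2. Independently for each $a$ and $j\le R$, let $Y^a_j$ be one random walk step from $X^a_j$. For $R<j\le R+R'$, let $Y^a_j$ be a fresh uniform vertex.
3. Let $A^a$ be the multiset $\{Y^a_1,\dots,Y^a_{R+R'}\}$.

Each $A^a$ consists of $R+R'$ independent uniform vertices. The entries $X^a_j$ and $X^b_j$ come from the same draw with probability $\Sigma_{ab}$, and from independent draws otherwise.

The No case enters only through the following bound on third moments.

**Lemma 10.** *In a No instance, let $h:V_0\to[-1,1]$ satisfy $\mathbb Eh^2\le B\delta$. Then for every $\tau>0$,*
$$\mathbb E|Kh|^3\le\delta\big(2\tau B+\eta\tau^{-1}(3B\tau^{-2}+1)^2\big).$$

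*Proof.* Let $P=\{|h|>\tau\}$ and $P'=\{|Kh|>2\tau\}$. Since $K$ contracts the $L^2$ norm, both sets have measure at most $B\delta/\tau^2$. Divide each into at most $3B\tau^{-2}+1$ pieces of at most $\lfloor\delta|V_0|/2\rfloor$ vertices. Any two pieces lie in a common set $Q$ of measure $\delta$, and $\mathbb E[\mathbf 1_QK\mathbf 1_Q]\le\eta\delta$ for such a set. Hence
$$\mathbb E[\mathbf 1_{P'}K\mathbf 1_P]\le(3B\tau^{-2}+1)^2\eta\delta .$$
Because $|Kh|\le\tau+K\mathbf 1_P$, we have $K\mathbf 1_P>\tau$ on $P'$. So the measure of $P'$ is at most $\tau^{-1}$ times the right side. To finish, use $|Kh|^3\le2\tau(Kh)^2+\mathbf 1_{P'}$. ∎

We can now analyze the distribution in both cases.

**Lemma 11.** *Given $p,\epsilon,t$ and $\gamma>0$, there are $B$ and $\eta$ such that the following hold for all $\delta\le\eta$.*

1. *In a Yes instance, some family $\mathcal T$ of multisets satisfies $|\Pr[A^1\in\mathcal T]-(1-e^{-t})|\le\gamma$ and splits the tuple with probability at most $2e^{-t}\sinh(\epsilon t)+\gamma$.*
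2. *In a No instance, every function $f$ from multisets to $[0,1]$, with $z=\mathbb Ef(A^1)$, satisfies*
$$1-\mathbb E\prod_af(A^a)-\mathbb E\prod_a(1-f(A^a))\ge4\beta z(1-z)-\gamma .$$

*Proof.* For part 1, let $Q$ be the non-expanding set, and let $\mathcal T$ consist of the multisets that meet $Q$. Then $\Pr[A^1\in\mathcal T]=1-(1-\delta)^{R+R'}$.

Except with probability $r(2\eta\delta R+\delta R')$, no walk step enters or leaves $Q$ and no fresh vertex lies in $Q$. In that case the tuple is split only if some column meets $Q$ but no unsplit column does. This event has probability at most
$$(1-(1-\epsilon)\delta)^R-(1-(1+\epsilon)\delta)^R .$$
As $B\to\infty$ and $\eta\to0$, we have $\delta R\to t$ and $\delta R'\to0$, and the displayed expression tends to $2e^{-t}\sinh(\epsilon t)$. Fix $B$ so large that part 1 holds for all small $\eta$.

For part 2, it suffices to prove
$$\mathbb E\prod_af(A^a)\le J(z,\dots,z)+\gamma/2 . \tag{S7}$$
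Indeed, we can then apply (S7) to both $f$ and $1-f$ and use Lemma 9. Let $\alpha=\min(\gamma,1)/(8r)$. Replacing $f$ by $\alpha+(1-2\alpha)f$ changes each side by at most $r\alpha$. So we may assume that $f$ takes values in $[\alpha,1-\alpha]$, and prove (S7) with error $\gamma/4$.

Define $q^a_j=\mathbb E[f(A^a)\mid X^a_1,\dots,X^a_j]$ and $q_j=(q^1_j,\dots,q^r_j)$. Then $q_0=(z,\dots,z)$. Given all the columns, the multisets are independent, so
$$\mathbb E\prod_af(A^a)=\mathbb E\prod_aq^a_R\le\mathbb EJ(q_R).$$

We bound the change in $\mathbb EJ(q_j)$ one column at a time. Condition on the first $j-1$ columns, and set
$$h_a(y)=\mathbb E[f(A^a)\mid X^a_1,\dots,X^a_{j-1},\,Y^a_j=y]-q^a_{j-1}.$$
Then $|h_a|\le1$ and $\mathbb Eh_a=0$, and the increment $\Delta_a=q^a_j-q^a_{j-1}$ equals $(Kh_a)(X^a_j)$.

Under this conditioning, the variables $Y^a_k$ for $k\ge j$ are independent and uniform, and $f(A^a)$ is symmetric in them. The variables $h_a(Y^a_k)$ are therefore mutually orthogonal projections of $f(A^a)$. There are more than $R'$ of them, so Bessel's inequality gives $\mathbb Eh_a^2\le1/R'\le B\delta$. Thus Lemma 10 applies to $h_a$.

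Expand $J(q_{j-1}+\Delta)$ to second order. The linear term has mean zero. Since $\mathbb E\Delta_a\Delta_b=\Sigma_{ab}\,\mathbb E[(Kh_a)(Kh_b)]$, the quadratic term has mean
$$\tfrac12\,\mathbb E_{y\in V_0}\sum_{a,b}\Sigma_{ab}J_{ab}(q_{j-1})\,(Kh_a)(y)\,(Kh_b)(y),$$
which is nonpositive by Lemma 8. The remainder is at most $C\sum_a|\Delta_a|^3$, where $C$ depends only on the third derivatives of $J$ on $[\alpha,1-\alpha]^r$. Summing over $j$ and using $\delta R\le t+1$ gives
$$\mathbb EJ(q_R)\le J(q_0)+Cr(t+1)\big(2\tau B+\eta\tau^{-1}(3B\tau^{-2}+1)^2\big).$$
Choose $\tau$, and then $\eta$, so that the last term is at most $\gamma/4$. ∎

### S2.4 Realization of the tuples as motif instances

Next we turn the distribution into an unweighted network without creating unwanted copies of the motif.

**Lemma 12.** *Given an admissible $M$ and $p,\epsilon,t,\gamma$, there is $\eta>0$ with the following property. For each $\delta\le\eta$, a randomized polynomial-time reduction maps instances of $\mathrm{SSE}(\eta,\delta)$ to unweighted networks $G$ such that, with probability at least $0.9$:*

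1. *in the Yes case, some set $T$ has $|\mu(T)-(1-e^{-t})|\le\gamma$ and $c(T)\le2e^{-t}\sinh(\epsilon t)+\gamma$;*
2. *in the No case, every set $S$ has $c(S)\ge4\beta\mu(S)(1-\mu(S))-\gamma$.*

*Proof.* Assume $\gamma<1$, and apply Lemma 11 with $\gamma'=\gamma/11$. Let $n'\le|V_0|^{R+R'}$ be the number of multisets, and put
$$D=\lceil\gamma'^{-2}\rceil,\qquad N=\lceil100r(Dn'r^2)^r/\gamma'\rceil .$$
The nodes of $G$ are the pairs consisting of a multiset and a label in $\{1,\dots,N\}$. Sample $Dn'N$ independent tuples, giving every entry an independent uniform label.

For a set $S$ of nodes, let $f(A)$ be the fraction of the $N$ copies of $A$ that lie in $S$. A sampled tuple is split by $S$ with the probability appearing in Lemma 11(2), and the expected fraction of its entries in $S$ is $z$. Apply Hoeffding's inequality and a union bound over the $2^{n'N}$ sets. Both empirical averages are then within $\gamma'$ of their means for all $S$, except with probability $4(2/e^2)^{n'N}<0.01$.

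Define a *cycle of length $k$* to be a cyclic sequence of $k$ distinct samples, each with distinct entry and exit positions, such that each exit label equals the next entry label. The $2k$ labels involved are independent. The expected number of cycles of length $k$ is therefore at most
$$(Dn'N\cdot r^2)^kN^{-k}=(Dn'r^2)^k .$$
Delete one sample from each cycle of length $1\le k\le r$. By Markov's inequality, with probability at least $0.99$ this removes at most a $\gamma'$ fraction of the samples. That changes each empirical average by at most $\gamma'$.

Place a copy of $M$ on each surviving tuple. These tuples have distinct entries and pairwise share at most one node, so each is an induced instance.

There are no other instances. To see this, take a cycle of length at most $r$ in the underlying graph of $G$. If it used edges from several tuples, it would give a closed non-backtracking walk of length at most $2r$ in the node–tuple incidence graph. This walk would contain one of the cycles we destroyed. So every such cycle lies within one tuple. Any two edges of a 2-connected instance lie on a common cycle of length at most $r$, and hence the whole instance lies within one tuple.

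Thus $c(S)$ and $\mu(S)$ are within $2\gamma'$ of their values under the distribution. Since $4\beta z(1-z)$ is 4-Lipschitz, part 2 follows. For part 1, let $T$ contain all copies of the multisets in $\mathcal T$. ∎

### S2.5 Optimality of the motif Cheeger inequality

Lemma 12 says nothing about sets of very small volume. We handle these by running a supposed algorithm repeatedly and collecting its outputs.

**Theorem 13.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $M$ be admissible and $0<x\le1/(2r)$. No randomized polynomial-time algorithm finds, with probability at least $2/3$ in every unweighted network with $\nu^*\le x$, a set with*
$$\nu_M(S)\le2\Psi_r(x)-x/3 .$$
*In particular, none finds a set with $\phi_M(S)\le\Psi_r(x)-x/6$. Both statements remain true if the promise $\nu^*\le x$ is replaced by $\phi^*\le0.7x$.*

*Proof.* The statement on conductance follows from $\nu_M\le2\phi_M$. Suppose that an algorithm achieves $\nu_M(S)\le b/r$, where $b=2r\Psi_r(x)-rx/3$. Repetition makes its failure probability exponentially small.

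Choose $p$ with $\omega(p)$ close to $\omega_r$, and $\epsilon$ slightly below $rx/2$. Since $2/7<1/3$, Lemma 9 lets us do this with $4\beta>b$.

Next choose $t$ so that a set with $\mu=1-e^{-t}$ and $c=2e^{-t}\sinh(\epsilon t)$ would satisfy the promise strictly. For the first promise a small $t$ works, because the normalized cut of such a set tends to $2\epsilon/r<x$ as $t\to0$. For the second, take $t=\ln2$. The conductance is then $\frac2r\sinh(\epsilon\ln2)<0.7x$, since $\sinh(\epsilon\ln2)\le0.7\epsilon$ for $\epsilon\le1/4$.

Now pick $\mu_0\in(0,1/(4r)]$ so small that
$$b':=b\,(1+4(r+1)\mu_0)<4\beta$$
and that the promise survives changes of $2r\mu_0$ in those values of $\mu$ and $c$. Pick $0<\gamma<\min\{r\mu_0,\,(4\beta-b')\mu_0/4\}$. Take $\eta$ from Lemma 12 and $\delta$ from the hypothesis.

Given an instance of $\mathrm{SSE}(\eta,\delta)$, build $G$ and start with $U=\emptyset$. While $\mu(U)<\mu_0$, run the algorithm on $G-U$. If it does not return a cut of normalized value at most $b/r$ there, answer No. Otherwise add to $U$ the side $S$ of smaller volume in $G-U$. If the loop ends, answer Yes. Here $c$, $\mu$ and $m$ always refer to $G$. Each round enlarges $U$, so the procedure takes polynomial time.

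Assume that the conclusion of Lemma 12 holds. During the loop, fewer than $r\mu_0m$ instances meet $U$. In the Yes case, $T\setminus U$ therefore witnesses the promise in every $G-U$, and we answer Yes with high probability.

In the No case, suppose that the loop ends. In any round, let $y=\mathrm{vol}^{G-U}_M(S)/(rm)$, so that $y\le\min(\mu(S),1/2)$. The set $S$ cuts at most $b\,y(1-y)m$ instances of $G-U$. An instance that meets $U$ and is cut by $U\cup S$ is already cut by $U$. Hence
$$c(U\cup S)\le c(U)+b\,y(1-y),$$
and by induction $c(U)\le b\mu(U)$ throughout.

In the last round, write $u=\mu(U)<\mu_0$ and $z=\mu(U\cup S)\ge\mu_0$. Then $u+y\le z\le y+r\mu_0\le3/4$, and
$$c(U\cup S)\le b\big((u+y)(1-y)+uy\big)\le b\,z\big(1-z+(r+1)\mu_0\big)\le b'z(1-z).$$
Since $z(1-z)\ge\mu_0/4$, this contradicts Lemma 12(2) and the choice of $\gamma$. So we answer No. The procedure thus places an NP-hard problem in BPP. ∎

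To compare the two theorems, let $\mathrm{best}_M(x)$ be the infimum of the conductances that a randomized polynomial-time algorithm can guarantee on all unweighted networks with $\nu^*\le x$.

**Corollary 14.** *Under the assumptions of Theorem 13, the following hold for admissible motifs on $r$ nodes.*

1. *For $rx\le1/2$, $\ \mathrm{best}_M(x)=\big(1+O((rx)^{1/4})\big)\Psi_r(x)$, with an absolute implied constant. In particular, $\mathrm{best}_M(x)\sim C_r\sqrt x$ as $x\to0$.*
2. *As $r\to\infty$, $\ \mathrm{best}_M(x)=(1+o(1))\frac2r\,\mathrm{erf}\big(\frac12\sqrt{xr\ln r}\big)$, uniformly in $x>0$ and $M$.*

*The same estimates, multiplied by two, give the best guarantee for the motif normalized cut.*

*Proof.* For $rx\le1/2$, Theorems 7 and 13 give
$$\Psi_r(x)-x/6\le\mathrm{best}_M(x)\le\Psi_r(x)+\tfrac43\sqrt{x\Psi_r(x)}+5x .$$
Since $\omega_r\ge\omega_2$, we have $x/\Psi_r(x)=O(\sqrt{rx})$. This proves part 1.

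For part 2, Lemma 1 and the concavity of $\theta$ show that $\Psi_r(x)$ is uniformly asymptotic to the stated expression. Let $x_0=1/(r\sqrt{\ln r})$. Part 1 covers $x\le x_0$. For $x>x_0$,
$$\mathrm{best}_M(x_0)\le\mathrm{best}_M(x)\le2/(r-1).$$
Both ends are $(1+o(1))\,2/r$, and so is the stated expression.

For the normalized cut, use $\nu_M\le2\phi_M$ in the upper bounds and the first statement of Theorem 13 in the lower bounds. ∎

If only $\phi^*$ is specified, the upper bound is governed by $\Psi_r(2\phi^*)$ and the lower bound by $\Psi_r(\phi^*/0.7)$. Their ratio is at most $\sqrt{1.4}<1.19$. For triangular motifs, the best leading constant in front of $\sqrt{\phi^*}$ thus lies between $0.538$ and $2/\pi\approx0.637$. We leave its exact value open.

## S3 Connections to earlier methods

The triangle inequalities in (S2), and sweeps over distances, are standard tools for sparsest cut [8]. Hyperplane rounding is due to Goemans and Williamson [14]. Raghavendra and Tan [15] obtain balanced cuts from small average correlation, which they enforce by conditioning in a hierarchy of relaxations. In Lemma 4 the failure of the sweeps supplies this property instead. Ghoshal and Louis [16] bound the probability that a shifted hyperplane cuts a hyperedge, up to constants and logarithmic factors. Lemmas 5 and 6 give the bound with no loss in the leading term that the curve requires.

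Tuples of vertices taken up to permutation, with noisy coordinates, come from the reductions of Raghavendra, Steurer and Tulsiani [11, 17]. These were extended to vertex expansion, hypergraph bisection and constraint satisfaction in [7, 18, 19]. The column-by-column expansion with a third-moment error follows De, Mossel and Neeman [20], here with Neeman's multivariate function [13]. Sparsifying by sampling, deleting short cycles, and peeling off small sparse sets are standard. The two bounds match because a single distribution on splits describes both the worst local solution of (S2) and the columns of the reduction.
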